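# Pruned DNNs on Manifolds: A Sharp Depth Law for the Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for pruned DNNs on $k$-dimensional data bound the Generalization Error (GE) by $\gamma^{-k/2}/\sqrt m$, where $\gamma$ is the spectrally normalized margin left after pruning. They treat the network as an arbitrary Lipschitz function. We determine how much this loses on smooth manifolds, at every depth $L$ and for unrestricted width. We first prove that a rectifier multiplies the Sobolev seminorm of order $1+t$ by at most $1/\cos(\pi t)$. For every data distribution, this improves the known GE bound by an unbounded factor whenever $L=o(\log^2(1/\gamma))$, and this depth threshold is optimal. For bounded densities and $L\ge4$ we obtain the sample complexity up to polylogarithmic factors, uniformly in $L$. It is $\rho^{-k}$, where $\min_t\rho^{1+t}\cos^{-L}(\pi t)=\gamma$. The matching networks alternate Hilbert transforms with rectifiers.

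## 1 Introduction

Trained DNNs are often compressed before they are deployed. Layerwise methods such as Net-Trim (Aghasi et al., 2016), LOBS (Dong et al., 2017) and FeTa (Pitas et al., 2018) replace a dense layer by a sparse one with nearly the same output. One then needs to know whether the compressed classifier still generalizes.

Pitas et al. (2018) answer this question using the robustness results of Xu & Mannor (2012) and Sokolić et al. (2017). Pruning reduces the normalized margin to some value $\gamma$, and $O(\gamma^{-k})$ samples then suffice on $k$-dimensional data. The only property of the weights that enters is their spectral norm. The same exponent appears in the later analysis of Pitas et al. (2019) and in the theory of general Lipschitz classifiers (Gottlieb et al., 2014).

Bounds with a milder dependence on the margin control additional norms of the weights, and these can grow with the width (Bartlett et al., 2017; Golowich et al., 2018; Shamir, 2026). For rectifier networks in high dimension, spectral norms alone are insufficient (Vardi et al., 2022). Among published bounds that use only spectral norms and the geometry of the data, $\gamma^{-k}$ is the best that we know.

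It is known, however, that norm-constrained rectifier networks cannot represent every Lipschitz function (Anil et al., 2019). Moreover, the rectifier is bounded on Sobolev spaces of order below $3/2$ (Bourdaud & Meyer, 1991; Oswald, 1992), so a network of constant depth retains some smoothness. This says little about a deep network, because an unspecified constant is raised to the power $L$. The subject of this paper is the exact rate at which depth destroys smoothness, and its effect on the GE.

### 1.1 Contributions

- We find the best constant in the Sobolev inequality for the rectifier (Theorem 2.1). The inequality also covers the softplus layers that FeTa produces.
- We multiply the bound of Pitas et al. (2018) by an explicit depth factor, for every distribution on a smooth manifold (Theorem 3.2(a)). The factor tends to zero exactly when $L=o(\log^2(1/\gamma))$. At depth $5\log^2(1/\gamma)$ the earlier bound is attained up to a constant.
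- For bounded densities we prove a stronger bound (Theorem 3.2(b)) and a matching lower bound (Theorem 4.1). Together they give the exact exponent of the sample complexity at every depth $L\ge4$, including the whole transition at $L\asymp\log(1/\gamma)$.

### 1.2 Notation and Definitions

We assume that the input space $\mathcal X\subset\mathbb R^N$ is covered by finitely many sets $\phi([0,1]^k)$, where the *charts* $\phi:\mathbb R^k\to\mathbb R^N$ are $C^2$ and compactly supported. Every subset of a compact $k$-dimensional $C^2$ manifold qualifies. Labels lie in $\{1,\dots,N_y\}$, and the training set consists of $m$ independent samples from a distribution $P$. We say that $P$ has *density at most $\kappa$* if $x=\phi(\xi)$ for a random pair $(\phi,\xi)$, $\xi\in[0,1]^k$, whose density is at most $\kappa$. We write $\mathrm{GE}(g)$ for the absolute difference between the expected and the empirical $0$–$1$ loss of $g$.

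An activation is *admissible* if it is convex, nondecreasing and $1$-Lipschitz. Examples are the rectifier $u_+=\max(u,0)$, the leaky rectifier, softplus and the identity. We put $u_-=(-u)_+$. A DNN of depth $L$ is
$$z^0=x,\qquad z^l=f_l(z^{l-1})=\sigma_l(W_lz^{l-1}+b_l),\qquad f(x)=z^L,$$
with admissible coordinatewise activations, nonzero matrices, and arbitrary widths and biases. We set $K=\prod_l\|W_l\|_2$.

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the charts and on $N_y$.

## 2 Our formulation

### 2.1 A single nonlinearity

For $u:\mathbb R\to\mathbb R$ let $[u]_s^2=\frac1{2\pi}\int|\omega|^{2s}|\hat u(\omega)|^2d\omega$. This seminorm is quadratic, so a weight matrix multiplies its vector-valued version by at most the spectral norm, whatever the width. Only the activation remains to be controlled.

**Theorem 2.1.** *Let $0\le t<1/2$ and let $\sigma$ be admissible with $\sigma(0)=0$. Every $u\in H^{1+t}(\mathbb R)$ satisfies*
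$$[\sigma\circ u]_{1+t}\le\frac{[u]_{1+t}}{\cos(\pi t)}.$$

The proof is in Appendix A. Section 4 shows that the constant is optimal. It equals $1+O(t^2)$ for small $t$, which is the reason for the threshold $\log^2(1/\gamma)$.

### 2.2 The depth factor

For $0<\rho\le1$ define
$$\Lambda_L(\rho)=\min_{0\le t<1/2}\frac{\rho^t}{\cos^L(\pi t)}=\exp\Big(-L\,h\Big(\frac{\log(1/\rho)}{\pi L}\Big)\Big),\qquad h(x)=x\arctan x-\tfrac12\log(1+x^2).$$
The minimum is attained at $\tan(\pi t)=\log(1/\rho)/(\pi L)$. The function $\Lambda_L$ is increasing. For $1\le\lambda\le1/\rho$,
$$\sqrt\rho\le\Lambda_L(\rho)\le1,\qquad \Lambda_L(\lambda\rho)\le\sqrt\lambda\,\Lambda_L(\rho),\qquad \Lambda_L(\rho)\ge e^{-\log^2(1/\rho)/(2\pi^2L)}.\tag{1}$$
The last inequality follows from $h(x)\le x^2/2$. Since $h(x)\asymp\min(x,x^2)$, we also have
$$\log\frac1{\Lambda_L(\rho)}\asymp\min\Big\{\log\frac1\rho,\ \frac{\log^2(1/\rho)}L\Big\}.\tag{2}$$

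## 3 Generalization Error

### 3.1 Regularity of the Network

Fix a chart $\phi$ and let $F(\xi)=(f(\phi(\xi))-f(0))/K$. Divide $[0,1]^k$ into cubes $Q$ of side $\rho=1/n$, where $n\ge2$ is an integer. Let $Q^*$ be the concentric cube of side $3\rho$, and let $\Pi_Q$ be the orthogonal projection onto affine maps in $L^2(Q^*)$. We measure the distance from an affine map in two ways:
$$e_Q(F)^2=\frac1{|Q^*|}\int_{Q^*}\|F-\Pi_QF\|_2^2,\qquad d_Q(F)=\sup_Q\|F-\Pi_QF\|_2.$$

**Theorem 3.1.** *Every DNN of depth $L$ satisfies*
$$\rho^k\sum_Qe_Q(F)^2\le C\big(\rho\Lambda_L(\rho)\big)^2,\qquad \rho^k\sum_Qd_Q(F)^2\le C\big(\rho\Lambda_L(\rho)\log^2(1/\rho)\big)^2.$$

The proof is in Appendix B. In high dimension the second estimate does not follow from Sobolev regularity of $F$, which would allow a narrow spike at every training point. We obtain it from the regularity of all the hidden layers together.

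### 3.2 Generalization Error of Classifier

Let $f^1$ be a DNN of depth $L$. Let $f^2$ be obtained by replacing any of its layers $f^1_l$ by arbitrary maps $f^2_l$, and let $g_2(x)=\arg\max_j f^2(x)_j$. Let $C_{l2}$ bound $\|f^1_l(a)-f^2_l(a)\|_2^2$ over the inputs $a$ that layer $l$ of $f^2$ receives as $x$ ranges over $\mathcal X$. Unpruned layers have $C_{l2}=0$.

**Definition 3.1** (Score). Put $o_y(x)=\min_{j\ne y}(f^1(x)_y-f^1(x)_j)/\sqrt2$. The training score is $o=\min_{i\le m}\max_yo_y(x_i)$.

The factor $1/\sqrt2$ makes the score $1$-Lipschitz in the output. Training points may be misclassified.

**Definition 3.2** (Pruned margin). With $W_l$ and $K$ taken from $f^1$, put
$$\Delta=\sum_{l=1}^L\sqrt{C_{l2}}\prod_{j>l}\|W_j\|_2,\qquad\gamma_2=\frac{o-\Delta}K.$$

Up to the normalization of the score, Theorems 3.2 and 3.3 of Pitas et al. (2018) state that, with probability at least $1-\delta$,
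$$\mathrm{GE}(g_2)\le A\,\gamma_2^{-k/2}+B,\qquad A=\frac C{\sqrt m},\quad B=\sqrt{\frac{2\log(1/\delta)}m}.\tag{3}$$
Our main result has $A$ and $B$ of the same form.

**Theorem 3.2.** *Fix $L\ge1$, $0<\gamma\le1/2$ and $0<\delta<1$. Each of the following holds with probability at least $1-\delta$, simultaneously for all DNNs of depth $L$ and all their prunings with $\gamma_2\ge\gamma$.*

*(a) For every distribution $P$,*
$$\mathrm{GE}(g_2)\le A\,\gamma^{-k/2}\,\Lambda_L(\gamma)^{\frac k{k+4}}+B.$$

*(b) If $P$ has density at most $\kappa$, and $\rho=1/n$ for a fixed integer $n\ge2$, then*
$$\mathrm{GE}(g_2)\le A\,\rho^{-k/2}\sqrt{\log(1/\gamma)}+C\kappa\Big(\frac{\rho\Lambda_L(\rho)\log^2(1/\rho)}\gamma\Big)^2+B.$$

The proof is in Appendix C. Up to a constant, part (a) is never worse than (3). By (2), its gain is unbounded as $\gamma\to0$ exactly when $L=o(\log^2(1/\gamma))$. Part (b) shows that the data need only be resolved at roughly the scale where $\rho\Lambda_L(\rho)=\gamma$. This gains a depth factor in each of the $k$ directions.

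Suppose that the pruned layers have admissible activations and weights $U_l$, as in FeTa. Then the theorem also applies directly to $f^2$, whose margin is at least $(o-\Delta_1)/\prod_l\|U_l\|_2$. Here $\Delta_1$ is defined like $\Delta$, but uses the layer errors on the training set only.

## 4 Tightness

### 4.1 Lower Bound

The lower bound already holds when all the errors $C_{l2}$ vanish.

**Theorem 4.1.** *Let $\mathcal X=[-\frac12,\frac12]^k$, $L\ge4$ and $\rho=2^{-r}$ for an integer $r\ge1$. Suppose that either*

*(a) $\gamma=c\rho\Lambda_L(\rho)/\log^4(1/\rho)$, or*

*(b) $\gamma=c\rho$ and $L\ge2r^2+3$.*

*Then there is a distribution $P$, of density at most $2^k$ in case (a), with the following property. For every $m$ one can assign to each training set a rectifier network of depth $L$, with linear output layer and margin at least $\gamma$, whose classifier $g$ satisfies*
$$\mathbb E\,\mathrm{GE}(g)\ge\frac1{2\sqrt{1+3m\rho^k}}.$$

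The proof is in Appendix D. Case (b) shows that (3) has the right order for small $\gamma$ once $L\ge5\log^2(1/\gamma)$.

Some smoothness of $\mathcal X$ is needed for any improvement of (3). Step 4 of Appendix D labels $\rho^{-k}$ orthogonal vectors of length $\rho$ arbitrarily, with margin of order $\rho$ and one hidden layer. Yet this set has covering numbers at most $\varepsilon^{-k}$ at every radius $\varepsilon\le1$.

### 4.2 Sample Complexity

Let $m^*(\gamma,L)$ be the smallest sample size from which on the following holds for every $P$ of density at most $\kappa$: with probability at least $3/4$, all the classifiers of Theorem 3.2 have GE at most $1/8$.

**Corollary 4.2.** *Let $T=\log(1/\gamma)\ge1$, and let $\rho_*$ solve $\rho_*\Lambda_L(\rho_*)=\gamma$. For $\mathcal X=[-\frac12,\frac12]^k$, $\kappa\ge2^k$ and every $L\ge4$,*
$$c\,T^{-4k}\rho_*^{-k}\le m^*(\gamma,L)\le C\,T^{2k+1}\rho_*^{-k}.$$
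*The upper bound holds for every $\mathcal X$ of Section 1.2, with $C$ depending also on $\kappa$. Neither constant depends on $L$.*

*Proof.* By (1), $\gamma\le\rho_*\le\gamma^{2/3}$. For the upper bound apply Theorem 3.2(b) with $1/\rho=\lceil T^2/(\varepsilon\rho_*)\rceil$. Then $\rho\Lambda_L(\rho)\le\varepsilon\gamma/T^2$, so the middle term is at most $C\kappa\varepsilon^2(1+\log(1/\varepsilon))^4$. This is below $1/16$ for a small constant $\varepsilon$. The other terms sum to at most $1/16$ when $m\ge CT\rho^{-k}$.

For the lower bound take a power of two $\rho\in[C_0T^4\rho_*,2C_0T^4\rho_*]$, with $C_0$ large. If $\rho>1/2$ the claim is trivial. Otherwise $\log(1/\rho)\le T$ and $\rho\Lambda_L(\rho)\ge C_0T^4\gamma$, so Theorem 4.1(a) gives margin at least $\gamma$. For $m\le\rho^{-k}$ the expected GE is at least $1/4$. In that construction the GE is at most $1/2$, so it exceeds $1/8$ with probability at least $1/3$. ∎

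Expanding $h$ gives the following regimes as $\gamma\to0$.

| Depth | $\rho_*^{-k}$ |
|---|---|
| $L$ fixed | $\asymp(T^L/\gamma)^{2k/3}$ |
| $L\sim\lambda T$ | $\gamma^{-k\theta+o(1)}$, where $\theta+\lambda h\big(\theta/(\pi\lambda)\big)=1$ |
| $L/T\to\infty$ | $\gamma^{-k}\exp\big(-(1+o(1))\,kT^2/(2\pi^2L)\big)$ |

The exponent $\theta$ increases continuously from $2/3$ to $1$ as $\lambda$ goes from $0$ to $\infty$.

The same comparison shows that Theorem 2.1 is sharp for each $0<t<1/2$. A smaller constant would reduce the upper bound by a factor exponential in $L$ at $\log(1/\rho_*)=\pi L\tan(\pi t)$. This contradicts the lower bound, which is within a factor polynomial in $L$.

## 5 Conclusion

On a smooth manifold, the statistical cost of a spectrally normalized margin depends on depth through the explicit factor $\Lambda_L$. The Lipschitz bound for pruned networks can be improved at all depths of smaller order than $\log^2(1/\gamma)$, and is attained at that order. For bounded densities the resulting sample complexity is sharp up to logarithms.

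Three limitations remain. For arbitrary distributions we determine the critical depth, but not the best power of $\Lambda_L$. Corollary 4.2 concerns constant accuracy. Finally, the constants depend on the manifold and have not been optimized, so the results describe small margins and are not numerical certificates.

## Appendix

### A. Proof of Theorem 2.1

We bound the angle between $u_+$ and $u_-$. The case $t=0$ is the chain rule, so let $s=1+t\in(1,3/2)$, and let $\langle\cdot,\cdot\rangle_s$ be the bilinear form of $[\cdot]_s$.

Call a function *polygonal* if it is continuous, compactly supported and has finitely many linear pieces. Suppose that $u_j\to u$ in $L^2$ and that the measures $u_j''$ have bounded total variation. Then $[u_j-u]_s\to0$, because the Fourier transforms are uniformly $O(|\omega|^{-2})$. Consequently polygonal functions are dense in $H^s$. Also $(u-\varepsilon)_+\to u$ in $H^s$ for polygonal $u\ge0$.

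**Step 1: cross terms.** If $u,v\ge0$ are polygonal and $uv=0$, then
$$\langle u,v\rangle_s=c_s\iint\frac{u(x)v(y)}{|x-y|^{1+2s}}\,dx\,dy\ge0,\qquad c_s=\frac{\Gamma(2s+1)\sin(\pi t)}\pi.\tag{4}$$
Indeed, away from the origin the inverse Fourier transform of $|\omega|^{2s}$ is $c_s|x|^{-1-2s}$. This proves (4) for $(u-\varepsilon)_+$ and $v$, and we let $\varepsilon\downarrow0$. Musina & Nazarov (2019) use this identity to study truncations.

**Step 2: a Hardy inequality.** For $I=(a,b)$ put $r_I(x)=|x-a||x-b|/(b-a)$, $x\in\mathbb R$. We claim that every polygonal $u\ge0$ vanishing outside $I$ satisfies
$$[u]_s^2\ge\eta_s\int_Iu^2r_I^{-2s},\qquad\eta_s=\frac{\Gamma(s+\frac12)^2}\pi.\tag{5}$$
By approximation, Fatou's lemma and scaling, it suffices to treat $u\in C_c^\infty(0,1)$.

First let $w\in C_c^\infty(0,\infty)$, and let $v$ be its Riemann–Liouville derivative of order $s$. Then $v$ vanishes on the negative axis, $\|v\|_{L^2}=[w]_s$, and
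$$x^{-s}w(x)=\frac1{\Gamma(s)}\int_0^1(1-\theta)^{s-1}v(\theta x)\,d\theta.$$
Minkowski's inequality gives the classical estimate $[w]_s^2\ge\eta_s\int w^2x^{-2s}$ (Hardy et al., 1934).

We pass to an interval by inversion, as Loss & Sloane (2010) do for $s<1$. Put $u_s(y)=y^{2s-1}u(1/y)$, which is supported in $(1,\infty)$. We have
$$\int|\omega|^{2s}\hat u_s(\omega)\hat u_s(-\omega)\,d\omega=\int|\omega|^{2s}\hat u(\omega)\hat u(-\omega)\,d\omega.$$
For $-1/2<s<0$, both sides are the same multiple of a double integral with kernel $|x-y|^{-1-2s}$, and inversion of both variables proves the identity. Both sides are holomorphic in $\operatorname{Re}s>-1/2$, so it holds for our $s$. The half-line estimate now gives
$$[u]_s^2=[u_s]_s^2\ge\eta_s\int_1^\infty\frac{u_s(y)^2}{(y-1)^{2s}}\,dy=\eta_s\int_0^1\frac{u(x)^2}{(x(1-x))^{2s}}\,dx.$$

**Step 3: the angle.** Let $\beta_s=\Gamma(s+\frac12)^2/\Gamma(2s+1)$. For $x\in I$,
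$$\int_{\mathbb R\setminus I}\frac{r_I(y)^{s-1/2}}{|x-y|^{1+2s}}\,dy=\beta_s\,r_I(x)^{-s-1/2}.\tag{6}$$
To check this for $I=(0,1)$, substitute $y=1/(1-w)$ and $x=1/(1+w_0)$. The integral becomes the beta integral $(1+w_0)^{1+2s}\int_0^\infty w^{s-1/2}(w+w_0)^{-1-2s}dw$.

Let $u$ be polygonal, and put $r=r_I$ on each component $I$ of $\{u\ne0\}$. If $y$ lies in a component other than $I$, then $r(y)\le\operatorname{dist}(y,I)\le r_I(y)$. Apply Cauchy–Schwarz in (4) with the weight $(r(y)/r(x))^{s-1/2}$ and its reciprocal, and use (6):
$$\langle u_+,u_-\rangle_s\le c_s\beta_s\Big(\int u_+^2r^{-2s}\Big)^{1/2}\Big(\int u_-^2r^{-2s}\Big)^{1/2}.$$
By (5) and the positivity in (4),
$$\eta_s\int u_\pm^2r^{-2s}\le\sum_I[u_\pm1_I]_s^2\le[u_\pm]_s^2.$$
Since $c_s\beta_s=\eta_s\sin(\pi t)$, we conclude that
$$[u]_s^2\ge[u_+]_s^2+[u_-]_s^2-2\sin(\pi t)[u_+]_s[u_-]_s\ge\cos^2(\pi t)[u_+]_s^2.$$

**Step 4: general activations.** Let $\chi\ge0$ be polygonal and equal to $1$ near $0$, and put $\chi_R=\chi(\cdot/R)$. For $b\in\mathbb R$ and large $R$,
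$$(u+b\chi_R)_+=\big((u+b)_+-b_+\big)+b_+\chi_R.$$
As $[\chi_R]_s=R^{1/2-s}[\chi]_s\to0$, the theorem holds for polygonal $u$ and the activation $\tau\mapsto(\tau+b)_+-b_+$. Every admissible $\sigma$ with $\sigma(0)=0$ can be written as
$$\sigma(\tau)=a\tau+\int\big((\tau+b)_+-b_+\big)\,d\nu(b),\qquad a\ge0,\quad\nu\ge0,\quad a+\nu(\mathbb R)\le1.$$
Minkowski's inequality therefore handles $\sigma$. Finally, $u\mapsto\sigma\circ u$ is continuous in $L^2$, so density and Fatou's lemma extend the result to $H^s$. ∎

### B. Proof of Theorem 3.1

Put $Z_l(\xi)=(z^l(\phi(\xi))-z^l(0))/\prod_{j\le l}\|W_j\|_2$. Then $Z_0=\phi$, $Z_L=F$ and $Z_l=\tilde\sigma_l(\tilde W_lZ_{l-1})$. Here $\|\tilde W_l\|_2=1$, and each coordinate of $\tilde\sigma_l$ is admissible and vanishes at $0$. All the $Z_l$ are compactly supported, bounded by $C$ and $C$-Lipschitz.

**The first estimate.** For vector-valued $U$ on $\mathbb R^k$ let
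$$[U]_s^2=(2\pi)^{-k}\int\sum_i|\omega_i|^{2s}\|\hat U(\omega)\|_2^2\,d\omega.$$
This is the squared one-dimensional seminorm, summed over the coordinates of $U$ and integrated over all axis-parallel lines. Linear contractions do not increase it. Theorem 2.1 thus gives $[Z_l]_{1+t}\le C\cos^{-L}(\pi t)$ for every $l$, with $C$ independent of $t$.

Split $U=U_{\rm low}+U_{\rm high}$ at frequency $|\omega|=1/\rho$. Two applications of Poincaré's inequality and the bounded overlap of the cubes $Q^*$ give, for $1\le s\le2$,
$$\rho^k\sum_Qe_Q(U)^2\le C\rho^4\|\nabla^2U_{\rm low}\|_{L^2}^2+C\|U_{\rm high}\|_{L^2}^2\le C\rho^{2s}[U]_s^2.$$
Minimizing over $t$, we obtain
$$\rho^k\sum_Qe_Q(Z_l)^2\le C(\rho\Lambda_L(\rho))^2\qquad(0\le l\le L).\tag{7}$$

**The second estimate.** A convex function $v$ on $Q^*$ satisfies
$$\sup_Qv^2\le\frac C{|Q^*|}\int_{Q^*}v^2.\tag{8}$$
Indeed, let $Y$ be uniform on $[-\rho/2,\rho/2]^k$. For $\xi\in Q$, convexity gives
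$$2\,\mathbb Ev(\xi+Y)-\mathbb Ev(\xi+2Y)\le v(\xi)\le\mathbb Ev(\xi+Y),$$
and Cauchy–Schwarz bounds each expectation.

Let $V=\tilde\sigma_l(\tilde W_l\Pi_QZ_{l-1})$. Pointwise, $\|Z_l-V\|_2\le\|Z_{l-1}-\Pi_QZ_{l-1}\|_2$. Hence the root mean square of $\|V-\Pi_QZ_l\|_2$ on $Q^*$ is at most $e_Q(Z_{l-1})+e_Q(Z_l)$. Every coordinate of $V-\Pi_QZ_l$ is convex, so we may sum (8) over the coordinates. This yields
$$d_Q(Z_l)\le d_Q(Z_{l-1})+C\big(e_Q(Z_{l-1})+e_Q(Z_l)\big).$$
Taylor's theorem and (1) give $d_Q(Z_0)\le C\rho^2\le C\rho\Lambda_L(\rho)$. Summing over $l$ and using (7), we get
$$\rho^k\sum_Qd_Q(F)^2\le C(L\rho\Lambda_L(\rho))^2.$$
This suffices if $L\le\log^2(1/\rho)$. Otherwise $\Lambda_L(\rho)\ge c$ by (1), and we use the Lipschitz bound $d_Q(F)\le C\rho$. ∎

### C. Proof of Theorem 3.2

We first reduce the theorem to counting approximations of $F$, and then count them in two ways. Represent every input as $\phi(\xi)$, using any measurable choice of preimage in case (a). We regard $F$ as a function on the disjoint union of the chart cubes.

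A *sketch* of $F$ is a map $\hat F$ from a subset of this union to $(\gamma/8)\mathbb Z^{N_y}$, with $\|\hat F-F\|_\infty\le\gamma/4$ on its domain.

**Lemma C.1.** *Suppose that a fixed family of $M$ maps contains, for every DNN of depth $L$, a sketch whose domain has probability at least $1-p$. Then with probability at least $1-\delta$, every pruning with $\gamma_2\ge\gamma$ satisfies*
$$\mathrm{GE}(g_2)\le p+C\sqrt{\frac{\log M+\log(1/\gamma)}m}+B.$$

*Proof.* Induction over the layers gives $\|f^1-f^2\|_2\le\Delta$ on $\mathcal X$. Thus $g_2(x)=y$ whenever $o_y(x)>\Delta$.

Let $\hat o_y$ be the score of $f^1(0)/K+\hat F$, so that $|\hat o_y-o_y/K|<\gamma/2$. Define $\hat g=y$ where $\hat o_y>\Delta/K+\gamma/2$. Let $\hat g$ abstain everywhere else, including outside the domain of $\hat F$. Whenever $\hat g$ does not abstain it agrees with $g_2$. It does not abstain at any training point in the domain.

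For fixed $\hat F$, the map $\hat g$ is determined by one threshold for each difference $\hat F_y-\hat F_j$. Each difference takes at most $C/\gamma$ values. There are therefore at most $M'=M(C/\gamma)^{N_y^2}$ pairs $(\hat F,\hat g)$.

For each pair consider three events: $\hat g$ fails to output the label; the input is outside the domain; the input is inside the domain and $\hat g$ abstains. By Hoeffding's inequality, with probability at least $1-\delta$, all their frequencies are within $\varepsilon=\sqrt{\log(6M'/\delta)/(2m)}$ of their probabilities. Both the probability and the frequency of abstention are then at most $p+\varepsilon$. The loss of $\hat g$ minus that of $g_2$ lies between $0$ and the indicator of abstention. Hence $\mathrm{GE}(g_2)\le p+2\varepsilon$. ∎

Since $F$ varies by at most $C\rho$ on $Q^*$, the map $\Pi_QF$ is within $C\rho$ of $F$ there and has gradient bounded by $C$. Round its value at the centre to multiples of $c\gamma$, and its gradient to multiples of $c\gamma/\rho$. For small $c$ this changes it by at most $\gamma/16$ on $Q$. Then round the values of this affine map to $(\gamma/8)\mathbb Z^{N_y}$. The result is a valid sketch wherever $\|F-\Pi_QF\|_2\le\gamma/8$.

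**Part (b).** Take as domain the union of the cubes with $d_Q(F)\le\gamma/8$. Then $\log M\le C\rho^{-k}\log(1/\gamma)$. Theorem 3.1 and Markov's inequality give
$$p\le C\kappa\big(\rho\Lambda_L(\rho)\log^2(1/\rho)/\gamma\big)^2.$$
Apply Lemma C.1.

**Part (a).** Write $\Lambda=\Lambda_L(\gamma)$ and $\lambda=\Lambda^{-2/(k+3)}\ge1$. By (1), $\gamma\lambda\le\gamma^{3/4}$. Choose $\rho=1/n\in[\gamma\lambda/2,\gamma\lambda]$.

Subdivide each $Q$ into small cubes of side comparable to $\gamma$, on which $F$ and $F-\Pi_QF$ vary by at most $\gamma/32$. Call a small cube *bad* if $\|F-\Pi_QF\|_2>\gamma/8$ somewhere in it. Each bad cube contributes at least $c\gamma^{k+2}$ to $\rho^k\sum_Qe_Q(F)^2$. By Theorem 3.1 and (1), the number of bad cubes is at most
$$C\gamma^{-k-2}\rho^2\Lambda_L(\rho)^2\le C\gamma^{-k}\lambda^3\Lambda^2=C(\gamma\lambda)^{-k}.$$
On a bad cube use the rounded value of $F$ at its centre. Elsewhere use the rounded affine map. This sketch is defined everywhere, so $p=0$.

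We count the sketches by encoding differences, following Kolmogorov & Tikhomirov (1959). The first cube $Q$ of each chart has at most $(C/\gamma)^C$ rounded affine maps. Given the map of a neighbour, every further cube has at most $(C\lambda)^C$. There are at most $C\gamma^{-k}$ small cubes, so the set of bad cubes can be chosen in at most $\exp(C(\gamma\lambda)^{-k}\log(2\lambda))$ ways. Given the affine map, each bad cube has at most $(C\lambda)^C$ possible values. Therefore
$$\log M+\log(1/\gamma)\le C(\gamma\lambda)^{-k}\log(2\lambda)\le C\gamma^{-k}\Lambda^{2k/(k+4)}.$$
Apply Lemma C.1. ∎

### D. Proof of Theorem 4.1

We first build a network in one variable with a continuum of neurons. We then extract orthogonal features from it and use them to fit arbitrary labels. The use of the Hilbert kernel to add up many scales coherently goes back to Menshov (1923).

Let $J=[-\frac12,\frac12]$. Let $\mathcal R_l$ consist of the maps from $J$ to a real Hilbert space that are uniform limits of finite networks of the following form: $l$ rectifier layers with spectral norms at most $1$, followed by an affine contraction. This class is closed under affine contractions and under $x\mapsto-x$.

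If $U\in\mathcal R_l$ takes values in $L^2(\mu)$, then its pointwise positive part belongs to $\mathcal R_{l+1}$. To see this, use compactness of $U(J)$ to approximate $U$ by its projection onto the span of finitely many indicators of disjoint sets. In the orthonormal basis of normalized indicators, the positive part is the coordinatewise rectifier.

**Step 1: the profiles.** The sum of $l$ independent variables with density $p_1(v)=1/(2\pi\cosh(v/2))$ has density
$$p_l(v)=\frac{2^{l-2}}{\pi^2\Gamma(l)}\,\Gamma\Big(\frac l2+\frac{iv}{2\pi}\Big)\Gamma\Big(\frac l2-\frac{iv}{2\pi}\Big)$$
(Harkness & Harkness, 1968). The functional equation of $\Gamma$ gives
$$p_{l+1}(v+i\pi)=\Big(1-\frac{iv}{\pi l}\Big)p_l(v).\tag{9}$$
Define $q_l(y)=\sqrt y\,p_l(\log y)$ for $y>0$, and $q_l(y)=0$ otherwise. In particular $q_1(y)=y/(\pi(1+y))$ for $y>0$. Put
$$U_l(x)(z)=q_l(z+x)-q_l(z),\qquad x\in J,\ z\in\mathbb R.$$

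**Step 2: $U_l\in\mathcal R_l$ as a map into $L^2(dz)$.** For $l=1$, let $\mu$ be Lebesgue measure on $J$ plus a unit atom at $-\frac12$. The map $x\mapsto(x-\cdot)_+/\sqrt2\in L^2(\mu)$ belongs to $\mathcal R_1$. For $w\in L^2(\mathbb R)$ put $\psi(x)=\langle U_1(x),w\rangle$. We have $\|q_1'\|_{L^2}^2=1/(3\pi^2)$, and the measure $q_1''$ has total variation $2/\pi$. By Cauchy–Schwarz and Young's inequality, the map
$$w\mapsto\big(\psi'(-\tfrac12),\psi''|_J\big)\in L^2(\mu)$$
has squared norm at most $13/(3\pi^2)<1/2$. By Taylor's formula, its adjoint sends $(x-\cdot)_+$ to $U_1(x)-U_1(-\frac12)$. Thus $U_1\in\mathcal R_1$.

For the inductive step let $G(\zeta)=\sqrt\zeta\,p_{l+1}(\log\zeta)$ on the closed upper half-plane, with $G(0)=0$. The function $p_{l+1}$ is holomorphic for $|\operatorname{Im}v|<2\pi$. By Stirling's formula and Cauchy's estimate, it and its derivative are $O_l\big((1+|v|)^le^{-|\operatorname{Re}v|/2}\big)$ for $|\operatorname{Im}v|\le\pi$. Hence $G$ is continuous, and
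$$|G'(\zeta)|\le C_l\min(|\zeta|^{-1/4},|\zeta|^{-3/4}).\tag{10}$$
It follows that $G(\cdot+x)-G$ lies in the Hardy space $H^2$ of the half-plane. On the real axis its real part is therefore minus the Hilbert transform of its imaginary part.

For $y>0$, equation (9) gives the boundary values
$$G(y)=q_{l+1}(y),\qquad G(-y)=\Big(i+\frac{\log y}{\pi l}\Big)q_l(y).\tag{11}$$
So $\operatorname{Im}(G(z+x)-G(z))=U_l(-x)(-z)$, which belongs to $\mathcal R_l$. The Hilbert transform is an isometry of $L^2$, so $V(x)(z)=\operatorname{Re}(G(z+x)-G(z))$ belongs to $\mathcal R_l$ as well.

By (11), $(\operatorname{Re}G)_+=q_{l+1}$ on $[-1,\infty)$. One more layer now turns $V$ into $U_{l+1}$:

- For $|z|\le\frac12$, add the bias $\operatorname{Re}G(z)$, rectify, and subtract $q_{l+1}(z)$.
- For $z>\frac12$, we already have $V=U_{l+1}$. Add the bias $\sup_x|V(x)(z)|$, rectify, and subtract that bias.
- For $z<-\frac12$, we have $U_{l+1}=0$, so multiply by zero.

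All these biases are in $L^2$ by (10). This completes the induction.

**Step 3: orthogonal features.** If $S$ is a sum of $l-1$ independent variables with density $p_1$, then $q_l(y)=\mathbb E\,e^{S/2}q_1(ye^{-S})$. Thus $q_l$ is increasing and concave on $(0,\infty)$, and $q_l'(y)=\int e^{-\tau y}d\nu(\tau)$ for a positive measure $\nu$ on $(0,\infty)$. For $\omega\ne0$, adding the absolute values of the real and imaginary parts gives
$$|\widehat{q_l'}(\omega)|=\Big|\int\frac{d\nu(\tau)}{\tau+i\omega}\Big|\ge\frac1{\sqrt2}\int\frac{d\nu(\tau)}{\tau+|\omega|}=\frac1{\sqrt2}\int_0^\infty e^{-|\omega|y}q_l'(y)\,dy\ge\frac{q_l(1/|\omega|)}4.$$
By monotonicity and concavity, this is at least $q_l(\rho)/(4\max(1,\rho|\omega|))$.

Divide $J$ into $n=1/\rho$ equal intervals, and let $A_i$ be the middle half of the $i$-th. Let $\psi_i$ be rescaled translates of one smooth bump, supported in the $i$-th interval and equal to $1$ on $A_i$. For $\alpha\in\mathbb R^n$ put $\psi=\sum_i\alpha_i\psi_i$. By Fourier division, the equation $\int q_l'(z+x)w_\alpha(z)\,dz=\psi'(x)$ has a real solution, linear in $\alpha$, with
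$$\|w_\alpha\|_{L^2}^2\le\frac{16}{q_l(\rho)^2}\big(\|\psi'\|_{L^2}^2+\rho^2\|\psi''\|_{L^2}^2\big)\le\frac{C\|\alpha\|_2^2}{\rho^2p_l(D)^2},\qquad D=\log\frac1\rho.$$
For $a=c\rho\,p_l(D)$, the map $U\mapsto a(\langle U,w_{\mathbf e_i}\rangle)_i$ is therefore a contraction. It sends $U_l(x)$ to $a(\psi_i(x)-\psi_i(0))_i$. We have constructed
$$\Psi\in\mathcal R_l\quad\text{with}\quad\Psi=a\,\mathbf e_i\ \text{ on }A_i.\tag{12}$$

We now estimate $a$. Stirling's formula holds uniformly on $\operatorname{Re}\zeta\ge\frac12$. With $\tau=D/(\pi l)$ it gives
$$p_l(D)\asymp\frac{\Lambda_l(\rho)}{\sqrt{l(1+\tau^2)}}.$$
Take $l=\min(L-3,\lceil D^2\rceil)$. If $l=L-3$, using the minimizer for $\Lambda_l$ in the definition of $\Lambda_L$ gives $\Lambda_L(\rho)\le(1+\tau^2)^{3/2}\Lambda_l(\rho)$. Otherwise $\Lambda_l(\rho)\ge c\ge c\Lambda_L(\rho)$ by (1). Since $\sqrt l\,(1+\tau^2)^2\le CD^4$, in both cases
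$$a\ge c\rho\Lambda_L(\rho)/D^4.$$

**Step 4: arbitrary labels.** Apply (12) in parallel to the $k$ input coordinates, and write $v_d=\Psi(x_d)$. For $\mathbf i\in[n]^k$ let $A_{\mathbf i}=A_{i_1}\times\dots\times A_{i_k}$. Let $H$ be an $n\times n$ Hadamard matrix with entries $\pm1$.

The next layer has neurons $(\mathbf j,b)\in[n]^k\times\{0,\dots,k-1\}$, with linear part
$$-k^{-1}n^{-k/2}\sum_{d=1}^k(Hv_d)_{j_d}.$$
This map is a contraction. On $A_{\mathbf i}$, suitable biases make the outputs equal to $2ak^{-1}n^{-k/2}(u-b)_+$, where $u$ counts the indices $d$ with $H_{j_di_d}=-1$. For integers $0\le u\le k$,
$$(-1)^u=1-2u_++4(u-1)_+-4(u-2)_++\cdots,$$
and the $k$ coefficients of the rectifiers have Euclidean norm at most $4\sqrt k$. An affine contraction therefore produces $a'w_{\mathbf i}$ on $A_{\mathbf i}$. Here $a'=a/(2k^{3/2})$, and the $w_{\mathbf i}$ are the orthonormal columns of $n^{-k/2}H^{\otimes k}$.

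We finish with the device that Vardi et al. (2022) use to shatter orthogonal points. Given $E\subset[n]^k$, project onto the span of $\{w_{\mathbf i}:\mathbf i\in E\}$. Then apply $w\mapsto(w,-w)/\sqrt2$, rectify, and take the inner product with the constant unit vector. The result is $a'/2$ on $A_{\mathbf i}$ if $\mathbf i\in E$, and $0$ otherwise.

Use this as the first output, $a'/4$ as the second, and very negative constants for any others. After approximating $\Psi$ by a finite network, every two-class labelling of the cells is realized with score at least $a'/8$. The depth is $l+3$ and all spectral norms are at most $1$. Rectifier layers with identity weights and large biases pad the depth to $L$.

**Step 5: the GE.** Let $x$ be uniform on the union of the $n^k$ cells, which gives density $2^k$. Let the label be an independent fair choice between the first two classes. Assign to each cell its majority training label.

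Let $S_{\mathbf i}$ be the difference of the two label counts in cell $\mathbf i$. The expected loss is $1/2$, so $\mathrm{GE}=\sum_{\mathbf i}|S_{\mathbf i}|/(2m)$. With $u=m\rho^k$ we have $\mathbb ES_{\mathbf i}^2=u$ and $\mathbb ES_{\mathbf i}^4\le u+3u^2$. Hölder's inequality gives $\mathbb E|S_{\mathbf i}|\ge u/\sqrt{1+3u}$. Summing over the cells proves case (a).

**Step 6: case (b).** We use repeated folding, as in Telgarsky (2016), but perform each fold gradually. Consider a planar map
$$y\mapsto y_+(1,0)+\beta\,y_-(\cos\theta,\sin\theta)$$
on a bounded interval. It is linear when $\beta=1$ and $\theta=\pi$. Projection onto the half-plane of directions $[\theta-\varepsilon-\pi,\theta-\varepsilon]$ fixes $(1,0)$ and replaces $(\beta,\theta)$ by $(\beta\cos\varepsilon,\theta-\varepsilon)$. In rotated coordinates this is one rectifier layer, with a large bias on the tangential coordinate.

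Perform $2r$ such steps with $\varepsilon=\pi/(4r)$, and then scale the first coordinate by the resulting $\beta=\cos^{2r}(\pi/(4r))$. This realizes $y\mapsto\beta(y_+,y_-)$.

For a dyadic interval $I\subset J$, let $z_I(x)$ be the length of $[-\frac12,x]\cap I$. With $y=z_I-|I|/2$, the corresponding lengths for the two halves of $I$ are $|I|/2-y_-$ and $y_+$. So $r$ rounds of parallel folds, using $2r^2$ layers, realize $\beta^r(z_1,\dots,z_n)$ for the $n$ intervals of length $\rho$. Moreover $\beta^r\ge1-\pi^2/16>1/3$.

The contraction $(z_i)\mapsto((z_i-z_{i+1})/2)$, with $z_{n+1}=0$, now gives (12) with $l=2r^2$ and $a\ge\rho/6$. Here $A_i$ consists of the right endpoint of the $i$-th interval. Steps 4 and 5 apply with $x$ uniform on the resulting grid. ∎
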